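# Bimodal Kernels and Correlated Errors: Necessary and Sufficient Conditions in Equispaced Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel with $K(0)=0$ is known to remove rapidly decaying error correlation from the expected cross-validation score. We determine how far this principle extends for the Nadaraya-Watson estimator with a sufficiently regular kernel, in an equispaced design whose boundary is handled by periodic continuation. The deciding property is slow variation of $V(t)=\mathbf{Var}[e_1+\dots+e_t]/t$. Among all covariance stationary errors it is sufficient, and for a class of kernels containing the $\varepsilon$-optimal ones it is also necessary. Given a law of large numbers for squared block sums, it makes the cross-validated bandwidth itself asymptotically optimal, uniformly over all regression functions. Further, we show that the condition on the kernel cannot be avoided. If $K(0)>0$, no selector of any kind has this uniform optimality for all Gaussian errors with slowly varying $V$, even when the spectral density lies between 1 and 2.

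**Keywords:** nonparametric regression, correlated errors, cross-validation, bimodal kernel, slow variation, asymptotic optimality

## 1. Introduction

A kernel estimate is only as good as its bandwidth, and serial correlation misleads the usual ways of choosing one. Consider the model

$$Y_i=m(x_i)+e_i,\qquad x_i=i/n,\qquad i=1,\dots,n, \tag{1}$$

where $\{e_i\}_{i\in\mathbb Z}$ is a zero-mean covariance stationary sequence with autocovariances $\gamma_k$ and $\gamma_0=\sigma^2>0$. Put

$$s(t)=\sum_{k\in\mathbb Z}(t-|k|)_+\gamma_k,\qquad \bar s(t)=\max_{0\le x\le t}s(x),\qquad V(t)=\frac{s(t)}{t}.$$

At integers $s(t)=\mathbf{Var}[e_1+\dots+e_t]$, and in between $s$ is linear.

**Definition 1 (Slow Variation)** *The function $V$ is slowly varying if it is eventually positive and $V(xt)/V(t)\to1$ as $t\to\infty$, for every $x>0$.*

The failure of cross-validation (CV) under correlation was analyzed by Altman (1990) and Hart (1991); see Opsomer, Wang & Yang (2001) for a review. Chu & Marron (1991) studied the remedy of leaving out a block. Hall, Lahiri & Polzehl (1995) showed that block methods give first-order optimal bandwidths for smooth $m$ under short- and long-range dependence, provided that the block length is chosen suitably. For piecewise polynomials and Gaussian errors, Caron, Dedecker & Michel (2021) and Caron Parte, Dedecker & Michel (2026) proved oracle inequalities. These have a leading constant larger than one and penalties that depend on the error covariance.

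Bimodal kernels (Kim et al., 2009) need no such input. The main result of De Brabanter et al. (2011, Theorem 3) assumes $\gamma_k\sim k^{-a}$ with $a>2$, a bandwidth $h\to0$ with $nh^2\to\infty$, and no boundary effects. It states that correlation adds the term

$$-\frac{4K(0)}{nh-K(0)}\sum_{k\ge1}\gamma_k+o(n^{-1}h^{-1}) \tag{2}$$

to the expected leave-one-out score. The leading part vanishes when $K(0)=0$. De Brabanter et al. (2018) carried this to local polynomials in random design and established asymptotic optimality of the criterion for smooth $m$ and short-range correlation.

These are sufficient conditions. To our knowledge, no matching necessary condition has been given, either for the errors or for the kernel. We prove three results, in the setting fixed in Section 2.

1. A kernel with $K(0)=0$ removes the correlation from the expected score whenever $V$ is slowly varying. For the kernels recommended by De Brabanter et al. (2011), it does so only then (Theorem 3).
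2. Under a law of large numbers, the correlation is also removed from the observed score, uniformly in the bandwidth and in $m$. The selected bandwidth is therefore asymptotically optimal, with no smoothness of $m$ and no summability of $\gamma_k$ (Theorem 5). Theorem 6 is a converse.
3. A selector that is optimal uniformly in $m$, for every Gaussian error process with slowly varying $V$ and spectral density between 1 and 2, exists if and only if $K(0)=0$ (Theorem 7).

## 2. Problems With Measuring the Effect of Correlation

We measure the bandwidth in observations and write $b=nh$. A range of bandwidths is *admissible* if it has the form

$$H_n=[\beta_n,\,n/\beta_n],\qquad \beta_n\to\infty,\quad \beta_n\le\sqrt n .$$

Thus $nh\to\infty$ and $h\to0$, as slowly as one likes. Throughout, the kernel satisfies the following condition.

**(C1)** $K\ge0$, $\int K=1$, and $K(x)=\int_{(0,\infty)}(u-|x|)_+\,\nu(du)$ for a signed measure $\nu$ with $\int(1+u^4)\,|\nu|(du)<\infty$.

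The measure $\nu$ is the second derivative of $K$ on $(0,\infty)$, with atoms at the corners. The condition asks for more regularity away from the origin than De Brabanter et al. (2011) do. It covers the Epanechnikov, triangular and Gaussian kernels and all four of their bimodal kernels. We write $R(K)=\int K^2$.

To set boundary effects aside in a precise way, we continue the sample periodically, in the manner of Rice (1984). Neither $m$ nor the errors are assumed periodic. Let $\mathbf Y,\mathbf m,\mathbf e\in\mathbb R^n$ be the vectors in (1), let $U$ be the cyclic shift, and let $\langle \mathbf x,\mathbf y\rangle=n^{-1}\sum_i x_iy_i$, with norm $\|\cdot\|$. The Nadaraya-Watson estimate is $T_b\mathbf Y$, where

$$T_b=\sum_{k\in\mathbb Z}w_b(k)U^k,\qquad w_b(k)=\frac{K(k/b)}{D_b},\qquad D_b=\sum_kK(k/b)=b+O(1).$$

The leave-one-out smoother $T_b^-$ drops the term $k=0$ and renormalizes. Define

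$$L(b)=\|T_b\mathbf Y-\mathbf m\|^2,\qquad \mathrm{LCV}(b)=\|\mathbf Y-T_b^-\mathbf Y\|^2,$$

and put $\mathbf r_b=\mathbf m-T_b\mathbf m$ and $B(b)=\|\mathbf r_b\|^2$. If $K(0)=0$, then $T_b^-=T_b$ and

$$\mathrm{LCV}(b)=L(b)+\|\mathbf e\|^2-2\langle T_b\mathbf e,\mathbf e\rangle+2\langle \mathbf r_b,\mathbf e\rangle. \tag{3}$$

Two problems remain after (2). First, the variance of the estimate need not be of order $1/(nh)$, so the last two terms of (3) must be compared with the risk itself. Second, a statement about expectations does not control the minimizer of the observed score. We aim at the following property.

**Definition 2 (Uniform Optimality)** *A selector $\hat b$ is a measurable function of $\mathbf Y$ with values in a nonempty closed set $Q_n\subset H_n$. It is uniformly optimal on $Q_n$, for a given error process, if for every $\delta>0$*

$$\sup_{\mathbf m\in\mathbb R^n}\mathbf P\Big[L(\hat b)>(1+\delta)\min_{b\in Q_n}L(b)\Big]\to0 .$$

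For independent errors, loss comparisons with arbitrary mean vectors go back to Li (1987) and Kneip (1994).

## 3. New Results on Kernel Regression with Correlated Errors

In this Section we treat the expected score, then the selected bandwidth, and finally kernels with $K(0)>0$.

### 3.1 The Expected Score

The converse statements use one more condition on the kernel.

**(C2)** $K(0)=0$, $K(u)/u$ is nonincreasing on $(0,\infty)$, and $\int_0^\infty K(u)u^{z-1}du\ne0$ whenever $\operatorname{Re}z=0$.

**Theorem 3** *Assume (C1) and let the errors be covariance stationary.*

*(i) If $V$ is slowly varying, then on every admissible range, uniformly in $b$ and $\mathbf m$,*

$$\mathbf E[\mathrm{LCV}(b)]=\mathbf E\|T_b^-\mathbf Y-\mathbf m\|^2+\sigma^2-\frac{2K(0)\,(V(b)-\sigma^2)}{b-K(0)}+o\Big(\frac{V(b)}b\Big), \tag{4}$$

$$\mathbf E[L(b)]=B(b)+(1+o(1))\,R(K)\frac{V(b)}b. \tag{5}$$

*In particular, if $K(0)=0$,*

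$$\mathbf E[\mathrm{LCV}(b)]-\sigma^2=(1+o(1))\,\mathbf E[L(b)]. \tag{6}$$

*(ii) If $V(t)\to\tau^2\in[0,\infty)$, then (4) holds with $\tau^2$ in place of $V(b)$ and with remainder $o(1/b)$.*

*(iii) Assume (C2). If (6) holds for $\mathbf m=0$, uniformly on every admissible range, then $V$ is slowly varying.*

Proof: see Appendices A and B. ■

If $\sum_k\gamma_k$ converges, even conditionally, then $\tau^2-\sigma^2=2\sum_{k\ge1}\gamma_k$. Part (ii) then gives (2) without a decay rate and without $nh^2\to\infty$. Part (i) also allows $V$ to diverge or to oscillate, and part (iii) shows that nothing more can be allowed.

**Remark 4** *Condition (C2) holds for the kernels preferred by De Brabanter et al. (2011). For $\tilde K_3(u)=\frac12|u|e^{-|u|}$ the integral is $\frac12\Gamma(1+z)$. The $\varepsilon$-optimal kernel $\tilde K_\varepsilon$, $0<\varepsilon<1$, is proportional to $(1-\varepsilon^2)|u|/\varepsilon$ for $|u|<\varepsilon$ and to $(1-u^2)_+$ otherwise. Its integral is positive at $z=0$, and elsewhere it is proportional to*

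$$\frac{2(1+z)-\varepsilon^z\{2+(1+\varepsilon^2)z\}}{z(z+1)(z+2)} .$$

*For imaginary $z\ne0$, the first term of the numerator has the larger modulus.*

*Some condition on $K$ is needed in (iii). If $K$ has compact support and vanishes near zero, then (6) holds exactly for differenced white noise and large $n$, although $V(t)$ is of order $1/t$.*

### 3.2 The Selected Bandwidth

To pass from expectations to observed scores we need a law of large numbers.

**(C3)** $s(t)=o(t^2)$, and there are $C,\eta>0$ such that for all integers $1\le t\le n$

$$\mathbf E\Big|\frac1n\sum_{i=1}^n(e_{i+1}+\dots+e_{i+t})^2-s(t)\Big|\le C\,(t/n)^\eta\,\bar s(t).$$

This is not a short-memory assumption, as Section 4 shows. Put

$$v(b)=R(K)V(b)/b,\qquad \mathcal R(b)=B(b)+v(b).$$

**Theorem 5** *Assume (C1) and (C3), let $V$ be slowly varying, and let $H_n$ be admissible. Then, in probability and uniformly in $\mathbf m$,*

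$$\sup_{b\in H_n}\Big|\frac{L(b)}{\mathcal R(b)}-1\Big|\to0. \tag{7}$$

*If $K(0)=0$, there is a random variable $\Xi_n$ not depending on $b$ such that, in the same sense,*

$$\sup_{b\in H_n}\frac{|\mathrm{LCV}(b)-L(b)-\Xi_n|}{L(b)}\to0. \tag{8}$$

*Hence the minimizer of LCV over any nonempty closed $Q_n\subset H_n$ is uniformly optimal on $Q_n$.*

Proof: see Appendix C. ■

The candidate set may be the whole interval $H_n$, or an arbitrary finite set as in De Brabanter et al. (2011). Without slow variation, the conclusion fails for suitable finite sets.

**Theorem 6** *Assume (C1)–(C3) and suppose that $V$ is not slowly varying. Let $m$ be any nonconstant continuous function on $[0,1]$. There are $c>0$, an admissible range and two-point sets $Q_n\subset H_n$ such that the minimizer $\hat b$ of LCV over $Q_n$ satisfies*

$$\mathbf P\Big[L(\hat b)>(1+c)\min_{b\in Q_n}L(b)\Big]\to1.$$

Proof: see Appendix D. ■

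### 3.3 Drawback of Using Unimodal Kernels

Bimodal kernels lose some efficiency. One might hope to keep a unimodal kernel and correct the selector instead, by estimating the correlation, leaving out blocks or rescaling a pilot bandwidth. The next theorem shows that no such correction matches Theorem 5.

We normalize spectral densities by $\gamma_k=(2\pi)^{-1}\int_{-\pi}^\pi f(\lambda)e^{ik\lambda}d\lambda$. Let $\mathcal G$ be the class of zero-mean stationary Gaussian sequences with $1\le f\le2$ and slowly varying $V$.

**Theorem 7** *Assume (C1) and let $H_n$ be admissible with $\beta_n=o(n^{1/5})$. A selector that is uniformly optimal on $H_n$ for every error process in $\mathcal G$ exists if and only if $K(0)=0$.*

Proof: see Appendix E. ■

No uniformity over $\mathcal G$ is demanded here. When $K(0)>0$, each selector fails for one fixed error process. The condition on $\beta_n$ only places the classical order $h\asymp n^{-1/5}$ inside the range.

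Although the factor one is out of reach for the Epanechnikov kernel, every larger factor can be attained.

**Corollary 8** *Let $L$ be the loss for the Epanechnikov kernel, and let $\hat b_\varepsilon$ minimize the LCV score of $\tilde K_\varepsilon$ over an admissible range. There are absolute constants $C,\varepsilon_0>0$ such that, under (C3) and slow variation of $V$, for each $0<\varepsilon<\varepsilon_0$,*

$$\sup_{\mathbf m}\mathbf P\Big[L(\hat b_\varepsilon)>(1+C\varepsilon)\min_{b\in H_n}L(b)\Big]\to0.$$

Proof: see Appendix F. ■

De Brabanter et al. (2011) were led to $\varepsilon$-optimal kernels because their kernel optimization has no solution. Theorem 7 and Corollary 8 show that, over $\mathcal G$, the need to settle for an $\varepsilon$ belongs to the selection problem itself.

## 4. Examples

Let $\rho(k)$ be the maximal correlation between square-integrable functions of $\{e_i\}_{i\le0}$ and of $\{e_i\}_{i\ge k}$.

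**Proposition 9** *Let $0<\delta<1$. Condition (C3) holds in each of the following cases.*

*(i) The errors are strictly stationary, $\mathbf E|e_0|^{2+\delta}<\infty$, $s(t)\to\infty$ and $\rho(k)\to0$. In this case $V$ is slowly varying.*

*(ii) $e_i=\sum_{j\in\mathbb Z}a_j\zeta_{i-j}$, where $\sum a_j^2<\infty$ and the $\zeta_j$ are i.i.d. with mean 0, variance 1 and $\mathbf E|\zeta_0|^{2+\delta}<\infty$. Moreover, for some $1<p\le2$,*

$$\Big(\frac1x\int_0^xf^p\Big)^{1/p}\le\frac Cx\int_0^xf,\qquad 0<x\le\pi. \tag{9}$$

Proof: see Appendix G. ■

By (i), bimodal CV is uniformly optimal for these $\rho$-mixing errors with no mixing rate at all.

By Deligiannidis & Utev (2013, Theorem 1.1), $V$ is slowly varying exactly when $x^{-1}\int_0^xf$ is slowly varying at zero. Inequality (9) holds for some $p$ whenever $f$ lies in some $L^{p'}$ with $p'>1$ and is comparable near zero to a regularly varying function of index greater than $-1$. This gives Table 1.

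| Spectral density | Feature | Theorem that applies |
|---|---|---|
| $\lvert\cos\lambda-\cos\omega\rvert^{-2d}$, $0<\omega<\pi$, $0<d<\frac12$ | seasonal long memory | 5 (optimal) |
| $\log(2\pi/\lvert\lambda\rvert)$ | $\gamma_k\sim1/(2k)$, not summable | 5 (optimal) |
| $1/\log(2\pi/\lvert\lambda\rvert)$ | zero long-run variance | 5 (optimal) |
| $\lvert\lambda\rvert^{-2d}$, $0<\lvert d\rvert<\frac12$ | fractional memory | 6 (fails) |
| $2+\cos\log\lvert\lambda\rvert$ | bounded above and below | 6 (fails) |

Table 1: Bimodal CV for linear errors as in Proposition 9(ii), with a kernel satisfying (C1) and (C2).

The first two rows and the last one show that the dividing line is not the usual one between short- and long-range dependence.

## 5. Conclusion

For the periodically continued Nadaraya-Watson estimator, slow variation of $V$ is the exact condition under which the recommended bimodal kernels remove correlation from the expected CV score. With the law of large numbers (C3), it yields an asymptotically optimal bandwidth for every regression function. Over the Gaussian class $\mathcal G$, no selector achieves this uniformly in the regression function unless the kernel vanishes at the origin. Other boundary treatments and irregular designs are not covered by our proofs.

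## Appendix A. Proof of Theorem 3(i) and (ii)

In all appendices, $c$ and $C$ are positive constants that may change from line to line. Put $\kappa(u)=|\nu|((u,\infty))$. Then $|K'|\le\kappa$ on $(0,\infty)$, $\int_0^\infty(1+u)^3\kappa(u)\,du<\infty$, and

$$K(k/b)=-\int_0^\infty \mathbf 1\{|k|\le bu\}K'(u)\,du. \tag{10}$$

Let $\{z_i\}$ be a sequence whose moments $c_k=\mathbf E[z_iz_{i+k}]$ do not depend on $i$. Put $g(t)=\sum_k(t-|k|)_+c_k$ and $\bar g(t)=\max_{[0,t]}g$. We use three cases:

- $c_k=\gamma_k$, which gives $g=s$;
- $c_k=\langle\mathbf e,U^k\mathbf e\rangle$, for which we write $g=\hat s$ (fix the sample and shift it cyclically at random);
- $c_k=\mathbf E\langle\mathbf e,U^k\mathbf e\rangle$, which gives $g=\mathbf E\hat s$.

Let $\omega$ be an independent uniform variable on $(0,1)$ and $Z(t)=z_1+\dots+z_{\lfloor t+\omega\rfloor}$. Then $g(|t-t'|)=\mathbf E(Z(t)-Z(t'))^2$. The triangle inequality gives

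$$|g(t)^{1/2}-g(t')^{1/2}|\le g(|t-t'|)^{1/2},\qquad g(bx)\le(1+x)^2\bar g(b). \tag{11}$$

**Lemma 10** *With $p=\lfloor bu\rfloor$ and $p'=\lfloor bu'\rfloor$,*

$$\Sigma_1:=\sum_kK(k/b)c_k=\frac1b\int g(bu)\,\nu(du),$$

$$\Sigma_2:=\sum_{k,l}K(k/b)K(l/b)c_{k-l}=\int_0^\infty\!\!\int_0^\infty\{g(p+p'+1)-g(|p-p'|)\}K'(u)K'(u')\,du\,du'.$$

*In particular, $\Sigma_2\le C\bar g(b)$ for $b\ge1$. For $N>0$, $\alpha\ge0$ and $J,b\ge1$, put $\delta_J=\sup_{0\le x\le J}|g(bx)/N-\alpha x|$. Then*

$$|b\Sigma_1/N-\alpha K(0)|+|\Sigma_2/N-\alpha R(K)|\le C(\delta_J+\alpha/b)+\epsilon_J(\alpha+\delta_1),$$

*where $C$ and $\epsilon_J$ are determined by $K$, and $\epsilon_J\to0$ as $J\to\infty$.*

*Proof.* The first identity follows from (C1). The second follows from (10), since by polarization

$$\mathbf E\Big[\sum_{|k|\le p}z_k\sum_{|l|\le p'}z_l\Big]=g(p+p'+1)-g(|p-p'|).$$

On $\{u\le J\}$ and $\{u+u'+1\le J\}$, respectively, replace $g(bx)$ by $N\alpha x$. Bound the remaining parts using (11) and $\bar g(b)\le N(\alpha+\delta_1)$. The limiting integrals are $\int u\,\nu(du)=K(0)$ and $\iint2\min(u,u')K'(u)K'(u')\,du\,du'=R(K)$. ■

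For an integer $t\le n$, $\hat s(t)$ is the average of $n$ squared cyclic block sums. At most $t$ of them differ from those in (C3), and each has expectation at most $4\bar s(t)$. Hence

$$\mathbf E\Big|\hat s(t)-\frac1n\sum_{i=1}^n(e_{i+1}+\dots+e_{i+t})^2\Big|\le\frac{5t}n\,\bar s(t). \tag{12}$$

Let $V$ be slowly varying. We use the uniform convergence theorem and Potter's bounds (Bingham, Goldie & Teugels, 1987, Section 1.5). They give $s(bx)/s(b)\to x$ locally uniformly on $[0,\infty)$, $\bar s\sim s$, and

$$\bar s(t')\le C(t'/t)^{1/2}\bar s(t)\quad(1\le t'\le t),\qquad v(b')\le C(b/b')^{1/2}v(b)\quad(b_0\le b\le b'). \tag{13}$$

By (12) and linear interpolation, $\mathbf E\hat s(bx)/s(b)\to x$ locally uniformly in $x$ and uniformly on $H_n$. Lemma 10 with $g=\mathbf E\hat s$, $N=s(b)$ and $\alpha=1$ yields

$$\Sigma_1=(K(0)+o(1))V(b),\qquad \Sigma_2=(R(K)+o(1))s(b).$$

Since $\mathbf E[L(b)]=B(b)+\Sigma_2/D_b^2$, this proves (5). Expanding the square as in De Brabanter et al. (2011, Lemma 2),

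$$\mathbf E[\mathrm{LCV}(b)]=\mathbf E\|T_b^-\mathbf Y-\mathbf m\|^2+\sigma^2-2\,\frac{\Sigma_1-K(0)\sigma^2}{D_b-K(0)}.$$

Replacing $D_b$ by $b$ costs $O((V(b)+\sigma^2)/b^2)$, which is $o(V(b)/b)$ because $s(b)\to\infty$. This proves (4), and (6) follows. For (ii), repeat the argument with $N=b$ and $\alpha=\tau^2$.

## Appendix B. Proof of Theorem 3(iii)

Put $A(b)=\sum_kw_b(k)\gamma_k$ and $v^\circ(b)=\mathbf{Var}[\sum_kw_b(k)e_k]$. The next lemma is a Mercerian statement in the sense of Bingham, Goldie & Teugels (1987, Chapter 5). We prove it directly.

**Lemma 11** *Assume (C2) and that $V$ is not slowly varying. Then there are $c\in(0,\frac12)$ and $b_l\to\infty$ with $|A(b_l)|\ge c\,v^\circ(b_l)>0$.*

*Proof.* Lemma 10 gives $v^\circ(b)\le C\bar s(b)/b^2$ and $A(b)=(bD_b)^{-1}\int s(bu)\nu(du)$. Also $A(b)^2\le\sigma^2v^\circ(b)$. It therefore suffices to show that

$$\int s(bu)\,\nu(du)=o(\bar s(b)) \tag{14}$$

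implies slow variation of $V$.

*Step 1: a positive average of $s$.* Define

$$q(u)=u^{-2}\int_{(u,\infty)}y\,\nu(dy),\qquad G(b)=\int_0^\infty s(bu)q(u)\,du.$$

Almost everywhere $q=-(K(u)/u)'$. Thus $q\ge0$ and $\int q=K'(0+)\in(0,\infty)$, and (C1) gives $\int(1+u)^2q<\infty$. By right-continuity, $q\ge c$ on some interval $[u_0,u_0+2\delta]$.

For $t\le\delta b$, average the inequality $s(t)\le2s(x)+2s(x+t)$ over $x\in[u_0b,(u_0+\delta)b]$. This gives $\bar s(\delta b)\le CG(b)$, and (11) then gives

$$\bar s(b)\le CG(b). \tag{15}$$

*Step 2: $G$ is regularly varying.* We have $G(b)/b=\int_0^\infty s(t)t^{-2}\int_{(t/b,\infty)}y\,\nu(dy)\,dt$. For $b<b'$, Fubini's theorem gives

$$\frac{G(b')}{b'}-\frac{G(b)}b=\int y\int_{by}^{b'y}\frac{s(t)}{t^2}\,dt\,\nu(dy)=\int_b^{b'}\frac1{x^2}\int s(xy)\,\nu(dy)\,dx.$$

By (14) and (15), the derivative of $\log(G(b)/b)$ is $o(1/b)$. Hence $G(bx)/G(b)\to x$ for every $x>0$.

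*Step 3: removing the average.* Put $g_b(x)=s(bx)/G(b)$. By (11) and (15), $g_b(x)\le C(1+x)^2$. For any $\delta>0$ and $|x-y|\le\delta$,

$$|g_b(x)^{1/2}-g_b(y)^{1/2}|^2\le CG(b\delta)/G(b)\to C\delta.$$

Thus every sequence $b\to\infty$ has a subsequence along which $g_b$ converges locally uniformly to a continuous $g_\infty$, with $0\le g_\infty(x)\le Cx$. Dominated convergence gives $\int g_\infty(xu)q(u)\,du=x$.

The bounded function $\psi(x)=g_\infty(x)/x-1/\int uq(u)\,du$ therefore satisfies $\int\psi(xu)\,uq(u)\,du=0$ for all $x>0$. For imaginary $z$, integration by parts and (C2) give

$$\int_0^\infty u^{1+z}q(u)\,du=(1+z)\int_0^\infty K(u)u^{z-1}du\ne0.$$

By Wiener's theorem, the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. Applied in the variable $\log u$, this forces $\psi=0$. So $s(bx)/G(b)\to x/\int uq(u)\,du$ as $b\to\infty$, and $V$ is slowly varying. ■

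Suppose now that $V$ is not slowly varying and $\mathbf m=0$. For fixed $b$ and $n\to\infty$, dominated convergence gives

$$\mathbf E[L(b)]\to v^\circ(b),\qquad \mathbf E[\mathrm{LCV}(b)]-\sigma^2-\mathbf E[L(b)]\to-2A(b).$$

Take $b_l$ from Lemma 11, let $n_l\ge b_l^2$ increase sufficiently fast, and set $\beta_n=b_l$ for $n_l\le n<n_{l+1}$. Then (6) fails at $b=\beta_n$.

## Appendix C. Proof of Theorem 5

We first treat the terms that are quadratic in the errors.

**Lemma 12** *For every $J$, $\ \sup_{b\in H_n}\sup_{0\le x\le J}|\hat s(bx)/s(b)-x|\to0$ in probability.*

*Proof.* We may assume $\eta\le1$. Fix an integer $p\ge1$ and put $N_n=Jn/\beta_n+1$. Let $\mathcal T$ be the set of integers $l2^j\le N_n$ with $1\le l\le2^p$ and $j\ge0$. Put $\Delta=\max_{t\in\mathcal T}|\hat s(t)-s(t)|/\bar s(t)$. By (C3), (12) and summation of geometric series,

$$\mathbf E\Delta\le C2^p(N_n/n)^\eta\to0.$$

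On $\{\Delta\le1\}$, binary expansion, (11) and (13) give, for all integers $t\le N_n$,

$$\hat s(t)^{1/2}\le\sum_{2^j\le t}\{2\bar s(2^j)\}^{1/2}\le C\bar s(t)^{1/2}.$$

Write a positive integer $t\le Jb+1$ as $t'+t''$, with $t'\in\mathcal T$ and $0\le t''\le2^{1-p}t$. On the same event, (11) gives

$$|\hat s(t)^{1/2}-s(t)^{1/2}|\le C\bar s(t'')^{1/2}+\{\Delta\bar s(t)\}^{1/2}\le s(b)^{1/2}\{C(2^{-p}J)^{1/2}+o_P(1)\},$$

uniformly in $t$ and $b$. Since $p$ is arbitrary, the claim follows for integer $bx$. Linear interpolation extends it to all $x$. ■

Lemma 10 with $g=\hat s$ now gives, uniformly on $H_n$,

$$\|T_b\mathbf e\|^2=(1+o_P(1))\,v(b),\qquad \langle T_b\mathbf e,\mathbf e\rangle=\Big(\frac{K(0)}{R(K)}+o_P(1)\Big)v(b). \tag{16}$$

For the terms involving $\mathbf m$, put $\hat w_b(\lambda)=\sum_kw_b(k)\cos k\lambda$.

**Lemma 13** *For all large $b$ and $|\lambda|\le\pi$,*

$$c\min(1,b^2\lambda^2)\le1-\hat w_b(\lambda)\le C\min(1,b^2\lambda^2).$$

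*Consequently $B(b)\le CB(b')$ for $b'\ge b$, with $C$ independent of $\mathbf m$.*

*Proof.* The upper bound follows from $\sum_kk^2w_b(k)\le Cb^2$. For the lower bound, $w_b(k)\ge c/b$ on some $2p$ consecutive integers, with $p\ge cb$. Let $\lambda\ne0$ and $d=\min(p,\lfloor\pi/|\lambda|\rfloor)$. Average the inequality

$$\sin^2(d\lambda/2)\le2\sin^2(k\lambda/2)+2\sin^2((k+d)\lambda/2)$$

over the first $p$ of these integers. This gives $1-\hat w_b(\lambda)\ge c\sin^2(d\lambda/2)\ge c\min(1,b^2\lambda^2)$. The last claim follows from Parseval's identity, since $T_b$ has eigenvalues $\hat w_b(2\pi j/n)$. ■

Cover $H_n$ by those intervals $I_j=[2^j,2^{j+1}]$ that meet it. Put $B_j=B(2^j)$, $v_j=v(2^j)$ and

$$Z_j=\sup_{a,b\in I_j}|\langle\mathbf r_a,T_b\mathbf e\rangle|.$$

**Lemma 14** *$\mathbf EZ_j\le\epsilon_n(B_jv_j)^{1/2}$, where $\epsilon_n\to0$ does not depend on $j$ or $\mathbf m$.*

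*Proof.* Write $\beta=2^j$ and $\mathbf X_t=\sum_{|k|\le t}U^k\mathbf e$. Define

$$\omega_n(u)=\max_j\ \sup_{\|\mathbf y\|=1}\ \mathbf E|\langle\mathbf y,\mathbf X_{u\beta}\rangle|\,/\,s(\beta)^{1/2}.$$

By Cauchy-Schwarz, (11) and (12), $\omega_n(u)\le C(1+u)$. We claim that $\omega_n(u)\to0$ for fixed $u$.

The coordinates of $\mathbf X_{u\beta}$ are block sums of length $l=2\lfloor u\beta\rfloor+1$. At most $l$ of them wrap around the end of the sample. Their contribution to $\mathbf E|\langle\mathbf y,\mathbf X_{u\beta}\rangle|$ is at most $\{4l\bar s(l)/n\}^{1/2}=o(s(\beta)^{1/2})$.

Fix $J\ge1$. For large $n$, split the other coordinates into at most $2n/(J\beta)$ groups of at most $J\beta$ consecutive indices. Two coordinates at distance $k\le J\beta$ have covariance

$$\tfrac12\{s(k+l)+s(|k-l|)-2s(k)\}=s(\beta)\{(l-k)_+/\beta+o(1)\},$$

uniformly in $k$ and $j$. For large $n$, the covariance matrix of a group thus has absolute row sums at most $C_u\beta s(\beta)$, where $C_u=(2u+1)^2+1$. The same bound holds for its operator norm. By Cauchy-Schwarz over the groups, their contribution to $\langle\mathbf y,\mathbf X_{u\beta}\rangle$ has second moment at most

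$$\frac{2n}{J\beta}\cdot\frac{C_u\beta s(\beta)}{n^2}\sum_iy_i^2=\frac{2C_us(\beta)}J.$$

As $J$ is arbitrary, the claim follows.

Next put $\mathbf y_t=\sum_{|k|\le t}(\mathbf m-U^k\mathbf m)$. For $t=u\beta$, the Fourier multiplier of this filter is at most $4\beta(1+u)^3\min(1,\beta^2\lambda^2)$. Lemma 13 gives $\|\mathbf y_{u\beta}\|\le C\beta(1+u)^3B_j^{1/2}$. By (10),

$$\mathbf r_a=-\frac1{aD_a}\int_0^\infty\mathbf y_t\,K'(t/a)\,dt,\qquad T_b\mathbf e=-\frac1{bD_b}\int_0^\infty\mathbf X_t\,K'(t/b)\,dt.$$

Since $\kappa$ is nonincreasing,

$$Z_j\le\frac C{\beta^2}\iint|\langle\mathbf y_{u\beta},\mathbf X_{u'\beta}\rangle|\,\kappa(u/2)\kappa(u'/2)\,du\,du'.$$

Hence $\mathbf EZ_j\le C(B_jv_j)^{1/2}\int\omega_n(u')\kappa(u'/2)\,du'$. The last integral tends to zero by dominated convergence. ■

To sum over $j$ we use an elementary fact:

$$0\le x_j\le C2^{-(j'-j)/2}x_{j'}\ \text{ for all } j\le j'\quad\Longrightarrow\quad\sum_j\min(x_j,x_j^{-1})^{1/2}\le C'. \tag{17}$$

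Indeed, compare the terms with $x_j\le1$ to the last such term, and the remaining terms to the first of them. Both comparisons give geometric series.

By (13) and Lemma 13, (17) applies to $x_j=B_j/v_j$. Therefore

$$\mathbf E\sup_{b\in H_n}\frac{|\langle\mathbf r_b,T_b\mathbf e\rangle|}{\mathcal R(b)}\le C\sum_j\frac{\mathbf EZ_j}{B_j+v_j}\le C\epsilon_n.$$

Since $L(b)=B(b)-2\langle\mathbf r_b,T_b\mathbf e\rangle+\|T_b\mathbf e\|^2$, this and (16) prove (7).

For (8), let $b^*\in I_{j^*}$ minimize $\mathcal R$ on $H_n$, and write $\mathcal R^*=\mathcal R(b^*)$. The smoothers are symmetric and commute, so

$$\langle\mathbf r_a-\mathbf r_b,\mathbf e\rangle=\langle\mathbf r_a,T_b\mathbf e\rangle-\langle\mathbf r_b,T_a\mathbf e\rangle.$$

For $b\in I_l\cap H_n$, telescoping gives $|\langle\mathbf r_b-\mathbf r_{b^*},\mathbf e\rangle|\le2\sum Z_j$, where $j$ runs from $l$ to $j^*$ inclusive. If $j^*\le j\le l$, then $\mathcal R(b)\ge c(\mathcal R^*+B_j)$. If $l\le j\le j^*$, then $\mathcal R(b)\ge c(\mathcal R^*+v_j)$ and $B_j\le C\mathcal R^*$. Thus

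$$\mathbf E\sup_{b\in H_n}\frac{|\langle\mathbf r_b-\mathbf r_{b^*},\mathbf e\rangle|}{\mathcal R(b)}\le C\epsilon_n\bigg\{\sum_{j\ge j^*}\Big(\frac{v_j}{\mathcal R^*}\Big)^{1/2}+\sum_{j\le j^*}\min\Big(\frac{v_j}{\mathcal R^*},\frac{\mathcal R^*}{v_j}\Big)^{1/2}\bigg\}\le C\epsilon_n.$$

The first sum is bounded by (13), because $v_{j^*}\le C\mathcal R^*$. The second is bounded by (17) with $x_j=\mathcal R^*/v_j$.

With $\Xi_n=\|\mathbf e\|^2+2\langle\mathbf r_{b^*},\mathbf e\rangle$, statement (8) now follows from (3), (7) and (16). None of the bounds depends on $\mathbf m$. Finally, if the supremum in (8) is at most $\delta<1$, then $(1-\delta)L(\hat b)\le(1+\delta)\min_{Q_n}L$.

## Appendix D. Proof of Theorem 6

Take $c$ and $b_l$ from Lemma 11, and first fix $b=b_l$. By (C3) and (12), $\hat s(t)\to s(t)$ in $L^1$ for each $t$. Taking second differences gives $\langle\mathbf e,U^k\mathbf e\rangle\to\gamma_k$ in $L^1$, and these variables have $L^1$ norm at most $\sigma^2$. Continuity of $m$ gives $\|\mathbf r_b\|\to0$. Hence, in probability,

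$$L(b)\to v^\circ(b),\qquad \mathrm{LCV}(b)-\|\mathbf e\|^2\to v^\circ(b)-2A(b).$$

Next fix $h\in(0,1)$. Let $m_j$ be the Fourier coefficients of $m$ and $\hat K$ the Fourier transform of $K$. Riemann approximation gives

$$B(hn)\to B_\infty(h)=\sum_j|m_j|^2\{1-\hat K(2\pi jh)\}^2.$$

The function $B_\infty$ is continuous and positive, and it tends to zero as $h\to0$.

By Lemma 10, (12) and $s(t)=o(t^2)$, both $\|T_{hn}\mathbf e\|$ and $\|T_{\sqrt n}\mathbf e\|$ tend to zero in probability. Since $\|\mathbf r_{\sqrt n}\|\to0$, so does

$$\langle\mathbf r_{hn},\mathbf e\rangle=\langle\mathbf r_{\sqrt n},\mathbf e\rangle+\langle\mathbf m,(T_{\sqrt n}-T_{hn})\mathbf e\rangle.$$

Therefore $L(hn)$ and $\mathrm{LCV}(hn)-\|\mathbf e\|^2$ both converge in probability to $B_\infty(h)$.

As $v^\circ(b_l)\to0$, for large $l$ we can choose $h_l\to0$ as follows, and compare $b_l$ with $h_ln$.

- If $A(b_l)>0$, take $B_\infty(h_l)=(1-c)v^\circ(b_l)$. With probability tending to one LCV prefers $b_l$, and the loss ratio tends to $1/(1-c)$.
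- If $A(b_l)<0$, take $B_\infty(h_l)=(1+c)v^\circ(b_l)$. With probability tending to one LCV prefers $h_ln$, and the loss ratio tends to $1+c$.

Choose increasing $n_l>b_l/h_l$ such that, for all $n\ge n_l$, the ratio exceeds $1+c/2$ with probability at least $1-1/l$. For $n_l\le n<n_{l+1}$, take $Q_n=\{b_l,h_ln\}$ and $\beta_n=\min(b_l,1/h_l)$.

## Appendix E. Proof of Theorem 7

Every process in $\mathcal G$ is a Gaussian linear process satisfying (9), so (C3) holds. If $K(0)=0$, Theorem 5 provides the selector.

Let $K(0)>0$, and suppose that $\hat b$ is uniformly optimal for every process in $\mathcal G$. We use the familiar fact that a smooth random component can be read either as trend or as noise (Opsomer, Wang & Yang, 2001). We show that the two readings require different bandwidths.

Write $R=R(K)$ and $a=a_n=n^{4/5}$. Let $m_0(x)=\theta\cos2\pi x$. The vector $\mathbf m_0$ is an eigenvector of $T_b$, and uniformly on $H_n$

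$$1-\hat w_b(2\pi/n)\sim2\pi^2(b/n)^2\int u^2K(u)\,du.$$

We can therefore fix $\theta$ so that, uniformly for $ta\in H_n$,

$$a\|(I-T_{ta})\mathbf m_0\|^2=(1+o(1))\,Rt^4/2. \tag{18}$$

Let $\chi(y)=\min\{1,(2-|y|)_+\}$ and $\varphi_l(x)=\chi(l^{-1}\log|x|)$, with $\varphi_l(0)=0$. This function equals one for $e^{-l}\le|x|\le e^l$ and vanishes outside $e^{-2l}\le|x|\le e^{2l}$.

*Step 1: the component as trend.* Fix $l$ and an error process in $\mathcal G$ whose density $f_*$ equals one near zero. For this process $V(t)\to1$. Let $\boldsymbol\xi$ be an independent stationary Gaussian vector with spectral density $\varphi_l(a\lambda)$. Let $\mathbf P_n$ be the law of $\mathbf Y=\mathbf m_0+\boldsymbol\xi+\mathbf e$, and compute the loss for the mean $\mathbf m_0+\boldsymbol\xi$. We claim that, in probability and uniformly for $t\in[\frac12,2]$,

$$aL(ta)\to\Psi_l(t):=\frac{Rt^4}2+\frac Rt+\frac1{2\pi}\int\{1-\hat K(tx)\}^2\varphi_l(x)\,dx. \tag{19}$$

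Since (7) is uniform in the mean, it applies conditionally on $\boldsymbol\xi$. It remains to evaluate $a\|(I-T_{ta})(\mathbf m_0+\boldsymbol\xi)\|^2$.

The part from $\mathbf m_0$ is (18). The cross term is $2a\{1-\hat w_{ta}(2\pi/n)\}^2\langle\mathbf m_0,\boldsymbol\xi\rangle=O(\|\boldsymbol\xi\|)$. It is negligible because $\mathbf E\|\boldsymbol\xi\|^2=O(1/a)$.

For the part from $\boldsymbol\xi$, put $\phi(y)=(2\pi)^{-1}\int\varphi_l(x)e^{ixy}dx$. Then $a\mathbf E\langle\boldsymbol\xi,U^k\boldsymbol\xi\rangle=\phi(k/a)+O(|k|/n)$. Riemann approximation gives

$$a\mathbf E\|(I-T_{ta})\boldsymbol\xi\|^2\to\phi(0)-2\int K(u)\phi(tu)\,du+\iint K(u)K(u')\phi(t(u-u'))\,du\,du',$$

which equals the last term of (19). The covariance matrix of $\boldsymbol\xi$ has squared Frobenius norm at most $n(2\pi)^{-1}\int\varphi_l(a\lambda)^2d\lambda=O(n/a)$. Hence the Gaussian quadratic form $a\|(I-T_{ta})\boldsymbol\xi\|^2$ has variance $O(a/n)\to0$. This gives convergence for each $t$.

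Finally, $\sum_k|w_{ta}(k)-w_{t'a}(k)|\le C|t-t'|$ by (C1), and $a\|\boldsymbol\xi\|^2=O_P(1)$. So the convergence is uniform in $t$, and (19) is proved.

*Step 2: the selector avoids $t=1$.* By (C1), $|\hat K(x)|\le C/(1+x^2)$. Dominated convergence, Fourier inversion and Parseval's identity give, as $l\to\infty$,

$$\Psi_l(t)-\frac1{2\pi}\int\varphi_l\ \to\ \frac{Rt^4}2+\frac{2R-2K(0)}t,$$

uniformly on $[\frac12,2]$. The limit has derivative $2K(0)>0$ at $t=1$. Hence there are $t_0\in(\frac12,1)$, $\delta\in(0,\frac12)$ and $l_0$ such that

$$\Psi_l(t)\ge\Psi_l(t_0)+\delta\qquad\text{for }|t-1|\le\delta,\ l\ge l_0.$$

Let $E_n=\{|\hat b/a_n-1|\le\delta\}$. Apply uniform optimality conditionally on $\boldsymbol\xi$. Together with (19), it gives

$$\mathbf P_n[E_n]\to0\qquad\text{for each fixed } f_* \text{ and } l\ge l_0. \tag{20}$$

*Step 3: the component as noise.* The law $\mathbf P_n$ is also that of model (1) with mean $m_0$ and Gaussian errors of density $f_*+\varphi_l(a_n\,\cdot)$. Start from $f_{l_0-1}=1$ and define $f_l=f_{l-1}+\varphi_l(a_{n_l}\,\cdot)$. Choose the increasing integers $n_l$ so large that the following hold.

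- The interval $|\lambda|\le e^{2l}/a_{n_l}$ lies in $(-\pi,\pi)$ and misses the supports of all earlier summands. Then $1\le f_l\le2$, and $f_l=1$ near zero.
- Under $(m_0,f_l)$, the event $E_{n_l}$ has probability below $\frac14$. This is possible by (20) with $f_*=f_{l-1}$.
- For $l>l_0$, increasing $f_{l-1}$ by at most one on that interval changes the law of $n_{l-1}$ observations by less than $\frac14$ in total variation. This is possible because a nondegenerate Gaussian law of fixed dimension depends continuously on its covariance matrix.

Put $f=\lim f_l$. Then $1\le f\le2$, and under $(m_0,f)$

$$\mathbf P[E_{n_l}]<\tfrac12\qquad\text{for all } l\ge l_0. \tag{21}$$

*Step 4: the contradiction.* On $0<|\lambda|\le e^{2l}/a_{n_l}$, the density $f$ is Lipschitz in $\log|\lambda|$ with constant $1/l$. So $f(x/t)-f(1/t)\to0$ as $t\to\infty$, for each $x\ne0$. For integer $t$,

$$s(t)=\frac1{2\pi}\int_{-\pi}^\pi\Phi_tf,\qquad \Phi_t(\lambda)=\frac{\sin^2(t\lambda/2)}{\sin^2(\lambda/2)}\le\min\Big(t^2,\frac{\pi^2}{\lambda^2}\Big). \tag{22}$$

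Substituting $\lambda=x/t$ and using dominated convergence gives $V(t)-f(1/t)\to0$, and interpolation extends this to real $t$. Thus $f$ defines a process in $\mathcal G$, and $V(ta_{n_l})\to2$ locally uniformly in $t>0$.

By (18), under $(m_0,f)$,

$$a\mathcal R(ta)=(1+o(1))\,R\,\{t^4/2+V(ta)/t\}$$

uniformly for $ta\in H_n$. Since $V\ge1$, this is large when $t$ is small or large. Along $n_l$ it converges locally uniformly to $R(t^4/2+2/t)$, whose only minimizer is $t=1$. By (7) and optimality, $\mathbf P[E_{n_l}]\to1$. This contradicts (21).

## Appendix F. Proof of Corollary 8

Mark the quantities belonging to $\tilde K_\varepsilon$ with a superscript $\varepsilon$. Both weight sequences sum to one and are supported on $|k|\le b$. For large $b$, $\sum_k|w_b^\varepsilon(k)-w_b(k)|\le C\varepsilon$. By Lemma 13 for the Epanechnikov kernel,

$$|\hat w_b^\varepsilon(\lambda)-\hat w_b(\lambda)|\le C\varepsilon\min(1,b^2\lambda^2)\le C\varepsilon\{1-\hat w_b(\lambda)\}.$$

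Hence $|B^\varepsilon(b)-B(b)|\le C\varepsilon B(b)$. Also $|R(\tilde K_\varepsilon)-R(K)|\le C\varepsilon$. It follows that $|\mathcal R^\varepsilon/\mathcal R-1|\le C\varepsilon$ on $H_n$ for large $n$ and all $\mathbf m$. Now apply (7) to both kernels and use the uniform optimality of $\hat b_\varepsilon$ for $\tilde K_\varepsilon$.

## Appendix G. Proof of Proposition 9

Write $S_i=e_{i+1}+\dots+e_{i+t}$.

(i) Under these assumptions, Ibragimov (1975) proved that $V$ is slowly varying and that $\mathbf E|S_0|^{2+\delta}\le Cs(t)^{1+\delta/2}$. Here $s(t)>0$ for every integer $t\ge1$, by (11) and $s(t)\to\infty$. Put $W_i=\min(S_i^2/s(t),M)$. The truncation changes $S_i^2/s(t)$ by at most $CM^{-\delta/2}$ in $L^1$.

Choose $k_0$ with $\rho(k_0)\le\frac12$ and put $d=t+k_0$. Let $y_N$ be the standard deviation of $W_d+W_{2d}+\dots+W_{Nd}$. Then $y_1\le M$ and $y_{2N}^2\le3y_N^2$. Binary expansion gives $y_N\le CMN^{\vartheta}$, with $\vartheta=\log_43<1$.

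Split $\{1,\dots,n\}$ into residue classes modulo $d$. The standard deviation of $n^{-1}\sum_iW_i$ is then at most $CM(t/n)^{1-\vartheta}$. Taking $M=(n/t)^{(1-\vartheta)/2}$ proves (C3).

(ii) Since a spectral density exists, $s(t)=o(t^2)$. Write $n^{-1}\sum_{i=1}^nS_i^2=\sum_{k,l}\Lambda_{kl}\zeta_k\zeta_l$, as an $L^1$ limit of finite sums. The matrix $\Lambda$ is positive semidefinite, with

$$\operatorname{tr}\Lambda=s(t),\qquad \operatorname{tr}\Lambda^2\le\frac1n\sum_{|k|<n}\mathbf{Cov}[S_0,S_k]^2.$$

These covariances are the Fourier coefficients of $\Phi_tf$. With $1/p+1/q=1$, the inequalities of Hölder and Hausdorff-Young give $\operatorname{tr}\Lambda^2\le Cn^{-2/q}\|\Phi_tf\|_{L^p}^2$.

Let $F_j=\{|\lambda|\le\pi2^{-j}\}$ for $j\ge0$. By (22), $\Phi_t\le4\sum_{2^j\le t}4^j\mathbf 1_{F_j}$. Also $\Phi_{2^j}\ge c4^j$ on $F_j$, so $4^j\int_{F_j}f\le Cs(2^j)$. Using (9),

$$\|\Phi_tf\|_{L^p}\le C\sum_{2^j\le t}2^{j/q}\,4^j\int_{F_j}f\le Ct^{1/q}\bar s(t).$$

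Thus $\operatorname{tr}\Lambda^2\le C(t/n)^{2/q}\bar s(t)^2$.

The off-diagonal part of the quadratic form has mean zero and variance at most $2\operatorname{tr}\Lambda^2$. For the diagonal part, put $r=1+\delta/2$. By von Bahr & Esseen (1965), $\mathbf E|\sum X_k|^r\le2\sum\mathbf E|X_k|^r$ for independent centered $X_k$. With Hölder's inequality this gives

$$\mathbf E\Big|\sum_k\Lambda_{kk}(\zeta_k^2-1)\Big|\le C\Big(\sum_k\Lambda_{kk}^r\Big)^{1/r}\le C(\operatorname{tr}\Lambda)^{(2-r)/r}(\operatorname{tr}\Lambda^2)^{(r-1)/r}.$$

Hence (C3) holds with $\eta=2(r-1)/(qr)$.
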